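# How Accurate Must the Plug-in Be in Newton's Estimate of a Mixing Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a mixture model contains an unknown parameter, Newton's recursive estimate of the mixing distribution can be run with a running estimate of that parameter plugged in. For finite mixtures, Martin and Ghosh [*Statist. Sci.* **23** (2008) 365–382] required the plug-in error $\rho_n$ and the weights $w_n$ to satisfy $\sum_n w_n\rho_n<\infty$. We determine the exact requirement for the unprojected recursion on a general latent space. For Robbins–Monro weights and nonincreasing $\rho_n$, an error of order $\rho_n$ guarantees strong consistency of the fitted marginal density, in all models satisfying two moment conditions and a finite initial divergence condition, if and only if $\rho_n\log(w_1+\cdots+w_n)\to0$. Necessity is shown by a single identifiable model with a compact latent space and a bounded kernel. In it, nonrandom errors tending to zero make every point mass a limit point of the estimate. For identifiable finite mixtures satisfying the moment conditions, no rate is needed. We also show that the projection in the original algorithm, if taken to be Euclidean, can itself cause inconsistency.

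## 1. Introduction

This paper asks how much error in the kernel can be tolerated by Newton's recursive estimate of a mixing distribution [13, 14]. The data are i.i.d. from a density of the form

$$\Pi_{f,\xi}(x)=\int_\Theta p(x|\theta,\xi)f(\theta)\,d\mu(\theta),\tag{1.1}$$

where both the mixing density $f$ and the parameter $\xi$ are unknown. Martin and Ghosh [10] proposed the N+P algorithm, which performs the $n$th Newton update with an estimate $\xi_n$ in place of $\xi$. They viewed the plug-in error as a bias in a stochastic approximation (SA). For finite $\Theta$ and $|\xi_n-\xi|=O(\rho_n)$, this led them to the condition $\sum_n w_n\rho_n<\infty$ on the weights $w_n$.

The accuracy requirement matters because $\xi$ is sometimes hard to estimate. Without replicates, for example, the noise level in a normal convolution can in general be estimated only at logarithmic rates [3].

Write $W_n=w_1+\cdots+w_n$. For nonincreasing $\rho_n$, the condition in [10] forces $\rho_nW_n\to0$. In Section 2 we show that, under moment conditions on the kernel and with a finite initial divergence, the much weaker condition

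$$\rho_n\log W_n\to0\tag{1.2}$$

makes the fitted marginal density consistent on an arbitrary $\Theta$. For the weights $w_n=(n+1)^{-1}$ used in [10], this asks only that $\rho_n=o(1/\log\log n)$. For identifiable finite mixtures even (1.2) is unnecessary, and any strongly consistent $\xi_n$ will do.

One might then guess that consistency of $\xi_n$ is always enough. Our main result, in Section 3, is that (1.2) cannot be weakened for any weight sequence. We construct one identifiable model on $\Theta=[0,1/4]$, with a kernel between $1/2$ and $3/2$. Whenever a nonincreasing $\rho_n$ violates (1.2), nonrandom errors of order $\rho_n$ carry the estimate from one end of $\Theta$ to the other infinitely often, with probability one.

These results concern the recursion without the projection step of [10]. Section 4 explains why we omit that step: with the Euclidean projection, Theorem 4.1 of [10] fails even for normal mixtures. Section 5 discusses the scope of the results, and the proofs are in the Appendix.

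## 2. Newton's Estimate with a Plug-in

### 2.1 Algorithm and Assumptions

Let $p(x|\theta,\psi)$ be a positive, jointly measurable family of densities with respect to a $\sigma$-finite measure $\nu$. Here $\theta\in\Theta$, and $\psi$ ranges over a closed interval $\Xi$ containing $\xi$. Let $X_1,X_2,\ldots$ be i.i.d. from (1.1); each $X_i$ may be a vector of replicates. Put $\mathscr F_n=\sigma(X_1,\ldots,X_n)$, and let $\xi_n\in\Xi$ be any $\mathscr F_n$-measurable estimate. Throughout, the weights are nonrandom and satisfy

$$0<w_n<1,\qquad \sum_n w_n=\infty,\qquad \sum_n w_n^2<\infty.\tag{2.1}$$

**Unprojected N+P Algorithm.** Starting from a positive density $f_0$, compute for $n\ge1$

$$f_n(\theta)=f_{n-1}(\theta)\left\{1-w_n+w_n\frac{p(X_n|\theta,\xi_n)}{\Pi_{f_{n-1},\xi_n}(X_n)}\right\}.\tag{2.2}$$

We abbreviate $\Pi_\varphi=\Pi_{\varphi,\xi}$ and $\Pi_n=\Pi_{f_n}$, and write $K$ for the Kullback–Leibler divergence. Our assumptions are the following.

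- ⟨A1⟩ $p(x|\theta,\psi)\le B(x)\,p(x|\theta',\psi)$ for all $\theta,\theta',\psi$, where $\mathbb E B(X_1)^2<\infty$.
- ⟨A2⟩ $|\log p(x|\theta,\psi)-\log p(x|\theta,\xi)|\le\Lambda(x)|\psi-\xi|$ for all $\theta,\psi$, where $\mathbb E\Lambda(X_1)^2<\infty$.
- ⟨A3⟩ $K(f,f_0)<\infty$.

**Example 2.1.** Let $X_i$ consist of $r\ge1$ replicates from $N(\theta,\psi)$, with $\Theta$ bounded and $\Xi\subset(0,\infty)$ compact. Then A1 and A2 hold with $B(x)=Ce^{C\|x\|}$ and $\Lambda(x)=C(1+\|x\|^2)$.

**Remark 2.2.** The density one would report is $\Pi_{f_n,\xi_n}$. Under A1 and A2,

$$\|\Pi_{f_n,\xi_n}-\Pi_n\|_1=2\int(\Pi_n-\Pi_{f_n,\xi_n})_+\,d\nu\le2|\xi_n-\xi|\,\mathbb E\{\Lambda(X_1)B(X_1)\}.$$

So when $\xi_n\to\xi$, our conclusions about $\Pi_n$ also hold for $\Pi_{f_n,\xi_n}$.

### 2.2 Review of Convergence Results

For a known kernel, consistency was established for finite $\Theta$ in [5, 10] and for more general $\Theta$ in [17]. Later work treats a fixed misspecified kernel and rates of convergence [9, 11], weaker conditions on the kernel [4], and dependent data [6]. Martin and Tokdar [12] handle an unknown $\xi$ by running the whole recursion at each fixed value of the parameter and maximizing a marginal likelihood.

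For a kernel that is re-estimated as the recursion proceeds, the closest results known to us are Theorem 4.1 and Corollary 4.2 of [10]. They assume that $\Theta$ is finite, that $f$ is strictly positive and that $\sum_nw_n\rho_n<\infty$. Biased SA in finite dimensions is studied by Tadić and Doucet [16].

### 2.3 Consistency

Put $\lambda=\mathbb E\Lambda(X_1)$ and $\beta=\limsup_n|\xi_n-\xi|\log W_n$.

**Theorem 2.3.** *Assume A1–A3. Almost surely on the event $\{\beta<\infty\}$,*

$$\limsup_{n\to\infty}\|\Pi_n-\Pi_f\|_1\le2\sqrt{\lambda\beta}.$$

*In particular, if $\beta=0$ a.s., then $\Pi_n\to\Pi_f$ in $L^1$ a.s. In that case $f_n\,d\mu\to f\,d\mu$ weakly a.s., provided that $\Theta$ is a compact metric space, $\theta\mapsto p(\cdot|\theta,\xi)$ is continuous in $L^1$, and distinct probability measures on $\Theta$ have distinct marginals.*

The proof is in Appendix A.2. It adapts the suffix-averaging argument of Shamir and Zhang [15], adding a maximal inequality that makes the argument work almost surely under (2.1) alone.

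**Theorem 2.4.** *Let $\Theta$ be finite and $\mu$ be counting measure. Assume A1 and A2, and that $\varphi\mapsto\Pi_\varphi$ is injective. If $\xi_n\to\xi$ a.s., then $f_n\to f$ a.s.*

Theorem 2.4 allows $f$ to vanish at some points, so the unprojected recursion does not need the positivity assumption NP2 of [10].

**Remark 2.5.** Suppose $\xi_n$ is a running mean of i.i.d. unbiased estimates, truncated to $\Xi$. If these estimates have a finite moment of some order greater than one, the Marcinkiewicz–Zygmund law gives a polynomial rate for $\xi_n$. Since $W_n\le n$, we then have $\beta=0$ for every weight sequence satisfying (2.1).

## 3. Sharpness of the Threshold

### 3.1 Main Result

**Theorem 3.1.** *There is a model with $\Theta=[0,1/4]$, $\Xi=[-1,1]$, $\xi=0$ and true mixing distribution $\delta_0$, together with a discrete initial guess $f_0$ of full support, with the following properties.*

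*(i) The kernel takes values in $[1/2,3/2]$. It is Lipschitz in $\psi$, uniformly in $(x,\theta)$, and is continuous in $\theta$ as a map into $L^1$. Distinct probability measures on $\Theta$ have distinct marginals at $\psi=\xi$. Assumptions A1–A3 hold.*

*(ii) Let $\{w_n\}$ satisfy (2.1), and let $\rho_n>0$ be nonincreasing with $\limsup_n\rho_n\log W_n>0$. Then there is a nonrandom sequence $b_n\ge0$, with $b_n=O(\rho_n)$ and $b_n\log W_n\le70$, for which the following holds. If $\xi_n=b_n$, or more generally $\xi_n=b_n+o(1/\log W_n)$ a.s., then with probability one every point mass $\delta_\theta$, $\theta\in\Theta$, is a weak limit point of $\{f_n\,d\mu\}$, and*

$$\limsup_{n\to\infty}\|\Pi_n-\Pi_f\|_1=1/32.$$

The value $1/32$ is the largest error that any mixing distribution has in this model. With $\xi$ known, Newton's estimate is consistent in the same model, by Theorem 2.3. The two theorems together give the exact requirement.

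**Corollary 3.2.** *Fix weights satisfying (2.1) and a nonincreasing sequence $\rho_n>0$. The following are equivalent.*

*(a) In every model satisfying A1–A3, $|\xi_n-\xi|=O(\rho_n)$ a.s. implies $\|\Pi_n-\Pi_f\|_1\to0$ a.s.*

*(b) $\rho_n\log W_n\to0$.*

The idea of the example is as follows. An error of size $\eta$ can make an atom lose to a neighbor whose fit to the data is worse by $O(\eta)$. A chain of about $1/\eta$ such replacements produces an error of order one. The displaced atoms fit better than the current one and so begin to grow back. But if each stage is much longer than the next, their masses have become so small that they cannot recover before the chain ends. The stage lengths therefore decrease geometrically, and the chain takes time $W=e^{O(1/\eta)}$. This gives $\eta\asymp1/\log W$.

Two older ideas are related. All point masses are equilibria of the mean ODE, and $K(\Pi_f,\Pi_{\delta_\theta})$ varies along this arc of equilibria, much as in Whitney's example [18]. Lyapunov arguments for SA must normally exclude this situation [1]. Also, Harvey et al. [7] showed that the logarithm in [15] is necessary for gradient descent on nonsmooth convex functions. In our example the objective is an expected log-likelihood, and the only disturbance is a scalar error in the kernel.

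### 3.2 The Kernel

Let $x=(u,s)\in(0,1)\times\{-1,1\}$, and let $\nu$ be the uniform probability measure. For $\theta\in\Theta$ define

$$q_\theta(u)=1\{u\le\theta^2\}-1\{\theta^2<u\le2\theta^2\}.$$

A direct calculation gives

$$\int_0^1q_\theta q_{\theta'}\,du=2(2\theta^2-\theta'^2)_+,\qquad\theta\le\theta'.\tag{3.1}$$

Let $k_0$ be a sufficiently large integer. For $k\ge k_0$ put

$$\eta_k=e^{-k},\qquad m_k=\lfloor e^k/4\rfloor,\qquad G_k=\{j\eta_k:\ j=12,\ldots,m_k\}.$$

The grids $G_k$ are disjoint because nonzero integer powers of $e$ are irrational. Let $\mu$ be counting measure on $\{0\}\cup\bigcup_kG_k$, and let $O_k=\{0\}\cup\bigcup_{i<k}G_i$.

Choose smooth $[0,1]$-valued functions $\chi_0,\ldots,\chi_9$ with disjoint compact supports in $(1,2)$, such that $\chi_a=1$ near some point $z_a$. Choose continuous functions $\alpha_{k,a}:\Theta\to[0,1]$ whose values on the finite set $G_k\cup O_k$ are as follows.

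- For $a\le8$, $\alpha_{k,a}$ is one at the points $l\eta_k\in G_k$ with $l+1\equiv a\pmod 9$, and zero at the other points.
- The function $\alpha_{k,9}$ is one on $O_k$ and zero on $G_k$.

The kernel is $p(u,s|\theta,\psi)=1+s\,c_{\theta,\psi}(u)$, where

$$c_{\theta,\psi}=\theta q_\theta+\sum_{k\ge k_0}\eta_k\Big\{8\sum_{a=0}^8\chi_a(\psi/\eta_k)\alpha_{k,a}(\theta)\,q_\theta+24\,\chi_9(\psi/\eta_k)\alpha_{k,9}(\theta)\,q_{12\eta_k}\Big\}.\tag{3.2}$$

For each $\psi$, at most one pair $(k,a)$ contributes. Hence $|c_{\theta,\psi}|\le1/4+24\eta_{k_0}\le1/2$. The true marginal is $\Pi_f=1$.

### 3.3 The Errors and the Initial Guess

For functions $c,y:(0,1)\to[-1/2,1/2]$, define

$$F(c,y)=\int\Big(\frac{1+s\,c(u)}{1+s\,y(u)}-1\Big)d\nu=\int_0^1(y-c)\frac{y}{1-y^2}\,du.\tag{3.3}$$

This is the mean growth rate in (2.2) of an atom with kernel $1+sc$ when the fitted marginal is $1+sy$.

Fix $k$ and drop it from the notation. Put

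$$\theta_j=j\eta,\qquad\kappa_j=\theta_j^3\eta,\qquad Q_j=200/\theta_j^3,\qquad Z=\exp(7e^k).$$

Each $Q_j$ exceeds 2. Since $m!\ge(m/e)^m$ and $m\eta\ge1/5$,

$$\prod_{j=1}^mQ_j\le\{200(5e)^3\}^m\le Z^{1/2}.\tag{3.4}$$

Define stage lengths $\tau_j$ and depths $d_j$ by

$$\tau_m=Z^4,\qquad\tau_j=Q_j\tau_{j+1}\quad(13\le j<m),\qquad\tau_{12}=Q_{12}\tau_{13}/\eta,$$

$$d_{12}=10Z^2,\qquad d_{13}=Z^3,\qquad d_{j+1}=Q_jd_j\quad(13\le j<m).$$

Let $t_{12}=Z^2$ and $t_{j+1}=t_j+\tau_j$. We call $[t_j,t_{j+1})$ *stage $j$*, and $J_k=[t_{12},t_{m+1})$ the *$k$th sweep*. The atom $\theta_j$ will take over during the first $\omega_j=2d_j/\kappa_j$ units of time of stage $j$. By (3.4), for large $k_0$,

$$\omega_j<\tau_j,\qquad t_{m+1}+1\le Z^5.\tag{3.5}$$

Different sweeps are disjoint, since $Z_{k+1}^2=Z_k^{2e}$ and $2e>5$.

Define $b(t)=\eta z_9$ in stage 12 and $b(t)=\eta z_{j\bmod9}$ in stage $j\ge13$. Outside the sweeps let $b(t)=0$. In stage $j$, the function $c_{\theta_l,b(t)}$, $12\le l\le m$, equals

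$$c_l^j=l'\eta\,q_{\theta_l},\qquad l'=\begin{cases}l+8,&\text{if }j\ge13\text{ and }l\equiv j-1\pmod9,\\ l,&\text{otherwise.}\end{cases}\tag{3.6}$$

Write $y_j=c_j^j=\theta_jq_{\theta_j}$ and $F_{jl}=F(c_l^j,y_j)$. The initial guess on $G_k$ is

$$f_0(\theta_l)=\exp\Big(-d_l-\sum_{j=12}^{l-1}\tau_jF_{jl}\Big).\tag{3.7}$$

Lemma A.2 shows that $F_{jl}\ge0$ for $j<l$. So each of these masses is at most $e^{-Z_k^2}$, and their total over all grids is less than $1/2$. The remaining mass is placed at $0$. Neither the kernel nor $f_0$ depends on $\{w_n\}$ or $\{\rho_n\}$.

## 4. The Projection Step

The algorithm in [10] projects each iterate onto a compact set $\Delta_0$ of strictly positive probability vectors, using the smallest correction that achieves this. Its numerical example takes

$$\Delta_0=\Big\{\varphi:\ \sum_\theta\varphi(\theta)=1,\ \ \varphi(\theta)\ge\varepsilon\text{ for all }\theta\Big\}.\tag{4.1}$$

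The proof there verifies stability of the unconstrained mean ODE. A projected SA, however, follows the projected ODE [8], which may have further stable equilibria. The danger of combining a scaled gradient with a Euclidean projection is well known in optimization [2], and it occurs here.

**Proposition 4.1.** *Take $r\ge2$ normal replicates with true variance $\xi=r$, and let $\Theta=\mathbb Z\cap[-4,4]$. Run the N+P algorithm of [10] with its recursive sample-variance estimate and with Euclidean projection onto (4.1). There is a strictly positive $f$ with $f(4)>0.9$ that has the following property. For every sufficiently small $\varepsilon$, one can choose $f_0\in\Delta_0$ and weights $w_n=(n+N)^{-1}$ so that all hypotheses of Theorem 4.1 of [10] hold, and yet*

$$\mathbb P\{f_n(3)>0.9\text{ for all }n\}\ge0.9.$$

By Theorem 2.4, deleting the projection of $f_n$ restores consistency.

## 5. Discussion

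The accuracy needed from the plug-in depends on the latent space. Under our moment conditions, identifiable finite mixtures need no rate. For general $\Theta$, and already for compact $\Theta$, the worst-case requirement is $o(1/\log W_n)$. The harmful errors are nonrandom, so the failure is not caused by using the same data to estimate both $\xi$ and $f$.

Corollary 3.2 is a statement about a class of models, and the example was built to be extreme within that class. Its kernel is continuous in $\theta$ in $L^1$ but not pointwise, and its second derivative in $\psi$ is not uniformly bounded. Its initial guess has extremely small atoms. For a particular smooth family satisfying A1–A3, such as normal location mixtures on an interval, we have shown that (1.2) is sufficient but do not claim that it is necessary.

## Appendix: Proofs

### A.1 A Basic Inequality

Put $W_0=0$, $L(\varphi)=K(\Pi_f,\Pi_\varphi)$, $L_n=L(f_n)$ and $\epsilon_k=\sup_{i>k}|\xi_i-\xi|$. For an $\mathscr F_{i-1}$-measurable density $g$, let

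$$\zeta_i(g)=\log\frac{\Pi_g(X_i)}{\Pi_{i-1}(X_i)}-\{L_{i-1}-L(g)\}.$$

Given $\mathscr F_{i-1}$, this has mean zero and variance at most $\sigma^2=\mathbb E\log^2B(X_1)<\infty$.

**Lemma A.1.** *Assume A1–A3. There are random variables $r_k$, tending to zero a.s. on $\{\xi_n\to\xi\}$, such that for all large $k$, all $n>k$ and $g\in\{f,f_k\}$,*

$$\sum_{i=k+1}^nw_i\{L_{i-1}-L(g)\}\le K(g,f_k)-K(g,f_n)-\sum_{i=k+1}^nw_i\zeta_i(g)+2\lambda\epsilon_k(W_n-W_k)+r_k.\tag{A.1}$$

*Proof.* Note that $K(f,f_k)<\infty$, because $f_k\ge f_0\prod_{i\le k}(1-w_i)$. Take $k$ so large that $w_i\le1/2$ for $i>k$. In (2.2), use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, then $z-1\ge\log z$, and then A2. This gives

$$\begin{aligned}K(g,f_i)-K(g,f_{i-1})&\le-w_i\Big\{\frac{\Pi_{g,\xi_i}(X_i)}{\Pi_{f_{i-1},\xi_i}(X_i)}-1\Big\}+w_i^2B(X_i)^2\\&\le-w_i\log\frac{\Pi_g(X_i)}{\Pi_{i-1}(X_i)}+2w_i\epsilon_k\Lambda(X_i)+w_i^2B(X_i)^2.\end{aligned}$$

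Summing yields (A.1) with

$$r_k=\sum_{i>k}w_i^2B(X_i)^2+2\epsilon_k\sup_{n>k}\Big|\sum_{i=k+1}^nw_i\{\Lambda(X_i)-\lambda\}\Big|.$$

Both series involved converge a.s., by (2.1) and the moment assumptions. ∎

### A.2 Proof of Theorem 2.3

We work on $\{\beta<\infty\}$, where $\epsilon_k\to0$. The martingale $\sum_iw_i\zeta_i(f)$ is bounded in $L^2$ and so converges a.s. Take $g=f$ in (A.1), divide by $W_n$, and let first $n$ and then $k$ tend to infinity. We get

$$W_n^{-1}\sum_{i=1}^nw_iL_{i-1}\to0.\tag{A.2}$$

To use $g=f_k$ we must control the noise for all $k$ at once. Define

$$\gamma_k=\sup_{n>k}\Big|\sum_{i=k+1}^n\frac{w_i\zeta_i(f_k)}{(1+W_i-W_k)^{3/4}}\Big|.$$

Summation by parts gives $|\sum_{i=k+1}^nw_i\zeta_i(f_k)|\le2\gamma_k(1+W_n-W_k)^{3/4}$. By Doob's inequality,

$$\mathbb E\sum_kw_{k+1}\gamma_k^2\le4\sigma^2\sum_iw_i^2\sum_{k<i}\frac{w_{k+1}}{(1+W_i-W_k)^{3/2}}\le8\sigma^2\sum_iw_i^2<\infty.$$

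Let $k(s)=k$ for $W_k\le s<W_{k+1}$. We have shown that $\int_0^\infty\gamma_{k(s)}^2\,ds<\infty$ a.s.

Put $T=W_n$ and $A_n(s)=(T-s)^{-1}\int_s^TL_{k(t)}\,dt$. This function is locally absolutely continuous on $[0,T)$, and for almost every $s$,

$$A_n'(s)=\frac1{(T-s)^2}\sum_{i=k(s)+1}^nw_i\{L_{i-1}-L_{k(s)}\}.$$

Apply (A.1) with $g=f_{k(s)}$, for which $K(g,f_{k(s)})=0$. For fixed $\delta>0$ and large $n$,

$$A_n(T-\delta)\le A_n(T/2)+\int_{T/2}^{T-\delta}\frac{2\gamma_{k(s)}(2+T-s)^{3/4}+r_{k(s)}+2\lambda\epsilon_{k(s)}(1+T-s)}{(T-s)^2}\,ds.$$

Here $A_n(T/2)\to0$ by (A.2). The term containing $\gamma$ tends to zero by the Cauchy–Schwarz inequality, and the term containing $r$ tends to zero because $r_k\to0$. For $s\ge T/2$ we have $\epsilon_{k(s)}\le\{\beta+o(1)\}/\log(T/2)$, so the last term is at most $2\lambda\beta+o(1)$.

It follows that $L_{k(s)}\le2\lambda\beta+o(1)$ for some $s\in[T-\delta,T)$. Since $\|f_i-f_{i-1}\|_1\le2w_i$, we also have $\|\Pi_n-\Pi_{k(s)}\|_1\le2\delta+o(1)$. Pinsker's inequality now gives

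$$\limsup_n\|\Pi_n-\Pi_f\|_1\le2\sqrt{\lambda\beta}+2\delta,$$

and $\delta$ is arbitrary.

Under the additional assumptions, $\theta\mapsto\int_Ep(x|\theta,\xi)\,d\nu$ is continuous for every measurable $E$. Hence each weak limit point of $f_n\,d\mu$ has marginal $\Pi_f$, and so equals $f\,d\mu$. Compactness completes the proof. ∎

### A.3 Proof of Theorem 2.4

Assumption A3 holds automatically. Put $K_n=K(f,f_n)$ and fix $\varepsilon>0$. The function $K(f,\cdot)$ is continuous at $f$ on the simplex. By compactness, injectivity and Pinsker's inequality, there is $\delta>0$ such that $K(f,\varphi)\ge\varepsilon$ implies $L(\varphi)\ge2\delta$.

By (A.1) with $g=f$, almost surely, for all large $k$ and all $n>k$,

$$K_n\le K_k-\sum_{i=k+1}^nw_i(L_{i-1}-\delta)+\varepsilon.$$

Since $\sum_iw_i=\infty$, we must have $K_k<\varepsilon$ infinitely often. For large $n$, let $k$ be the last index below $n$ with $K_k<\varepsilon$. The terms of the sum with $i\ge k+2$ are nonnegative, so $K_n\le2\varepsilon+\delta w_{k+1}$. Thus $\limsup_nK_n\le2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

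### A.4 Proof of Theorem 3.1

*Part (i).* The bounds on the kernel were noted after (3.2), and continuity in $\theta$ is clear. For $\psi\ne0$, the $\psi$-derivative of (3.2) is bounded by $24\max_a\|\chi_a'\|_\infty$. Since (3.2) is also continuous at $\psi=0$, it is uniformly Lipschitz. Thus A1 and A2 hold with constant $B$ and $\Lambda$. Assumption A3 holds because $f_0(0)>0$.

Let $\pi$ be the difference of two probability measures with the same marginal at $\psi=0$. Put $\Gamma(u)=\int\theta\,1\{\theta^2\ge u\}\,d\pi(\theta)$. Then

$$0=\int\theta q_\theta(u)\,d\pi(\theta)=2\Gamma(u)-\Gamma(u/2)$$

for almost every $u\in(0,1)$, and hence for all $u\in(0,1)$ by left continuity. As $\Gamma$ is bounded, $\Gamma(u)=2^{-n}\Gamma(2^{-n}u)\to0$. So $\pi$ vanishes on $(0,1/4]$. Its total mass is zero, and therefore $\pi=0$.

Part (ii) requires three lemmas. From (3.3) we have

$$|F(c,y)|\le\tfrac23\|c-y\|_1\le1,\qquad|F(c,y)-F(c,\tilde y)|\le3\|y-\tilde y\|_\infty.\tag{A.3}$$

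Within sweep $k$ we treat the whole set $O_k$ as an atom with index 11. Accordingly, $c_{11}^{12}$ denotes any convex combination of the functions $c_{\theta,\eta z_9}=\theta q_\theta+24\eta q_{\theta_{12}}$, $\theta\in O_k$.

**Lemma A.2.** *Let $12\le j\le m$, and let $y$ lie on the segment joining $c_{j-1}^j$ to $y_j$. Then:*

*(a) $F_{jl}\ge0$ for $j<l\le m$;*

*(b) $F(y_j,y)-F(c_{j-1}^j,y)\ge2\kappa_j$;*

*(c) if $j\ge13$ and $12\le l\le m$, then $|F(c_l^j,y)|\le2(|l-j|+1)\eta$.*

*Proof.* By (3.1) and (3.6),

$$F_{jl}=\frac{2j\eta^4}{1-\theta_j^2}\Big[j^3-l'\big\{2\min(j,l)^2-\max(j,l)^2\big\}_+\Big].$$

(a) Write $l=j+i$ with $i\ge1$. If $l'\ne l$, then $i\ge8$. So in all cases $l'\le j+2i$. Also $2j^2-l^2\le j(j-2i)$. The subtracted term is therefore at most $j(j+2i)(j-2i)_+\le j^3$.

(b) Write $c=c_{j-1}^j$. The left side is $\int(c-y_j)\,y/(1-y^2)\,du$. The map $z\mapsto z/(1-z^2)$ is increasing, so along the segment this integral is smallest at $y=y_j$. There it equals $-F(c,y_j)$. For $j\ge13$,

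$$-F(c,y_j)\ge2j\eta^4\{(j+7)(j^2-4j+2)-j^3\}=2j\eta^4(3j^2-26j+14)\ge2j^3\eta^4=2\kappa_j.$$

For $j=12$, the inner products (3.1) are nonnegative, so

$$-F(c,y_{12})\ge(24\eta-\theta_{12})\,\theta_{12}\cdot2\theta_{12}^2=2\theta_{12}^4\ge2\kappa_{12}.$$

(c) We have $\|q_\theta\|_1\le1/8$ and $\|q_\theta-q_{\theta'}\|_1\le2|\theta-\theta'|$. The coefficients $l'\eta$ are at most $1/2$. Hence

$$\|c_l^j-c_i^j\|_1\le(|l-i|+8)\eta/8+|l-i|\eta.$$

Taking $i=j-1$ and $i=j$ gives $\|c_l^j-y\|_1\le3(|l-j|+1)\eta$. Now use (A.3). ∎

We next choose $b_n$. There are $c>0$ and infinitely many $N$ with $\rho_N\log W_N\ge c$. For each large such $N$, take the $k$ with $Z_k^5\le W_N<Z_{k+1}^5$. Let $\mathcal K$ be the infinite set of these $k$. Put

$$b_n=\begin{cases}b(W_{n-1}),&\text{if }W_{n-1}\in J_k\text{ for some }k\in\mathcal K,\\0,&\text{otherwise.}\end{cases}$$

In the first case, $b_n\le2\eta_k$, and (3.5) gives $Z_k^2\le W_n\le Z_k^5$. Thus $b_n\log W_n\le70$. Moreover $n\le N$ for the corresponding $N$, so $\rho_n\ge\rho_N\ge c\eta_k/(35e)$. Hence $b_n=O(\rho_n)$.

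Suppose now that $\xi_n=b_n+o(1/\log W_n)$ a.s. During sweep $k\in\mathcal K$ the remainder is $o(\eta_k)$, and $\chi_a=1$ near $z_a$. So, almost surely, for all large $k\in\mathcal K$,

$$c_{\theta,\xi_n}=c_{\theta,b(W_{n-1})}\quad\text{for all }\theta,\text{ whenever }W_{n-1}\in J_k.\tag{A.4}$$

Let $\varphi_t=f_{n-1}$ for $W_{n-1}\le t<W_n$, regarded as a probability measure. Put $E_{11}=O_k$ and $E_l=\{\theta_l\}$ for $12\le l\le m$, and let

$$V_l(t)=\log\varphi_t(E_l).$$

Let $c_l(t)$ and $y(t)$ be the $\varphi_t$-averages of $c_{\theta,b(t)}$ over $E_l$ and over $\Theta$, respectively.

Whatever the value of $\xi_n$, the ratio in (2.2) lies in $[1/3,3]$. So step $n$ changes the logarithm of any mass by at most $2w_n$. This has two consequences. First,

$$|V_l(t_{12})-\log f_0(\theta_l)|\le2Z^2,\qquad12\le l\le m.\tag{A.5}$$

Second, later grids are negligible during the sweep. Since $Z_{k+1}^2=Z^{2e}$, for large $k$ and $t\in J_k$,

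$$\varphi_t\Big(\bigcup_{i>k}G_i\Big)\le e^{2Z^5}\sum_{i>k}m_ie^{-Z_i^2}\le e^{-Z}.\tag{A.6}$$

**Lemma A.3.** *Almost surely, for all large $k\in\mathcal K$, all $11\le l\le m$ and all $s\le t$ in $J_k$,*

$$\Big|V_l(t)-V_l(s)-\int_s^tF(c_l(r),y(r))\,dr\Big|\le Z.\tag{A.7}$$

*Proof.* Write $X_n=(U_n,S_n)$. With $c=c_l(W_{n-1})$ and $y=y(W_{n-1})$, set

$$R_n=\frac{1+S_nc(U_n)}{1+S_ny(U_n)}.$$

The variables $w_n\{R_n-1-F(c,y)\}$ are martingale differences whose variances sum to at most $4\sum_nw_n^2$. By the maximal inequality, their partial sums exceed $Z/4$ in absolute value with probability $O(Z^{-2})$. Since $\sum_km_kZ_k^{-2}<\infty$, almost surely this happens for no $l$ once $k$ is large.

By (A.4), a step with $W_{n-1}\in J_k$ changes $V_l$ by $\log\{1+w_n(R_n-1)\}$. This differs from $w_n(R_n-1)$ by at most $8w_n^2$. If the cell $[W_{n-1},W_n)$ contains no $t_j$, then $w_nF(c,y)$ is exactly the integral of $F(c_l(r),y(r))$ over that cell. At most $m+2$ cells contain $s$, $t$ or some $t_j$, and each contributes a bounded error. The left side of (A.7) is therefore at most $Z/2+8\sum_nw_n^2+O(m)$, which is below $Z$ for large $k$. ∎

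The rest of the argument is deterministic.

**Lemma A.4.** *If $k$ is large and (A.7) holds, then $\varphi_t(\{\theta_j\})\ge1-me^{-Z}$ for all $12\le j\le m$ and $t_j+\omega_j\le t<t_{j+1}$.*

*Proof.* Call a time $t$ in stage $j$ *good* if both of the following hold:

- $V_l(t)\le-Z$ for all $l\in\{11,\ldots,m\}\setminus\{j-1,j\}$;
- $V_{j-1}(t)\le-Z$ in case $t\ge t_j+\omega_j$.

By (A.6), it suffices to show that every $t\in J_k$ is good. The other times form a finite union of intervals closed on the left. Suppose this set is nonempty, and let $t^*$ be its least element.

Consider a time $r<t^*$ in stage $j$. By goodness and (A.6), $y(r)$ is within $me^{-Z}$, in supremum norm, of a point $\bar y(r)$ on the segment joining $c_{j-1}(r)$ to $y_j$. When $r\ge t_j+\omega_j$ we can and do take $\bar y(r)=y_j$. By (A.3), replacing $y$ by $\bar y$ changes the integral in (A.7) by at most $3me^{-Z}Z^5\le Z$. Therefore

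$$\Big|V_l(t)-V_l(s)-\int_s^tF(c_l(r),\bar y(r))\,dr\Big|\le2Z,\qquad t_{12}\le s\le t\le t^*.\tag{A.8}$$

*Step 1: atoms waiting for their stage.* Let $l\ge12$ and $t_{12}\le t\le\min(t_l,t^*)$. Define

$$\bar V_l(t)=\log f_0(\theta_l)+\int_{t_{12}}^tF_{j(r),l}\,dr,$$

where $j(r)$ is the stage containing $r$. By Lemma A.2(a) and (3.7), $\bar V_l$ is nondecreasing on $[t_{12},t_l]$, and $\bar V_l(t_l)=-d_l$. We claim that $|V_l(t)-\bar V_l(t)|\le d_l/2$.

For $l=12$ this follows from (A.5). For $l\ge13$, the integrands in (A.8) and in $\bar V_l$ differ only on the intervals $[t_j,t_j+\omega_j)$. By (A.5), (A.8), (A.3) and Lemma A.2(c),

$$|V_l(t)-\bar V_l(t)|\le2Z^2+2Z+2\omega_{12}+\sum_{j=13}^{l-1}4(l-j+1)\eta\omega_j.$$

Since $\omega_{12}\le20Z^2\eta^{-4}$, the first three terms total at most $Z^3/4\le d_l/4$. In the sum, $\eta\omega_j=d_{j+1}/100$ and $d_{j+1}\le2^{-(l-1-j)}d_l$. So the sum is at most

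$$\frac{4d_l}{100}\sum_{i\ge0}(i+2)2^{-i}=0.24\,d_l.$$

This proves the claim. Consequently,

$$V_l(t)\le-d_l/2\le-Z,\qquad\text{and}\qquad V_l(t_l)\ge-3d_l/2\ \text{ if }t_l\le t^*.\tag{A.9}$$

*Step 2: the takeover.* Let $t_j\le t\le\min(t_{j+1},t^*)$. By (A.8), (A.9), Lemma A.2(b) and $V_{j-1}(t_j)\le0$,

$$V_j(t)-V_{j-1}(t)\ge-3d_j/2+2\kappa_j(t-t_j)-4Z.$$

As $V_j(t)\le0$ and $4Z\le d_j/2$, we get $V_{j-1}(t)\le2d_j-2\kappa_j(t-t_j)$. Since $\kappa_j\omega_j=2d_j$, it follows that

$$V_{j-1}(t)\le-\kappa_j(t-t_j)\le-Z\qquad\text{if also }t\ge t_j+\omega_j.\tag{A.10}$$

In particular, $V_{j-1}(t_{j+1})\le-\kappa_j\tau_j$ when $t_{j+1}\le t^*$.

*Step 3: displaced atoms.* Let $t_{j+1}\le t\le t^*$. If $j\ge13$, then $\kappa_j\tau_j=200\eta\tau_{j+1}$. Also $\tau_i\le2^{-(i-j-1)}\tau_{j+1}$ for $i>j$. By (A.8) and Lemma A.2(c),

$$V_{j-1}(t)\le-200\eta\tau_{j+1}+\sum_{i=j+1}^m2(i-j+2)\eta\tau_i+2Z\le-184\eta\tau_{j+1}+2Z\le-Z.$$

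If $j=12$, then $\kappa_{12}\tau_{12}=200\tau_{13}$. Using $|F|\le1$,

$$V_{11}(t)\le-200\tau_{13}+2\tau_{13}+2Z\le-Z.$$

Now let $j$ be the stage containing $t^*$. At time $t^*$, Step 1 gives the required bound for $l>j$, Step 2 for $l=j-1$, and Step 3 for $l<j-1$. So $t^*$ is good, a contradiction. ∎

*Part (ii).* By Lemmas A.3 and A.4, almost surely and for all large $k\in\mathcal K$, each point of $G_k$ carries mass at least $1-m_ke^{-Z_k}$ at some time during sweep $k$. This bound tends to one, and every $\theta\in\Theta$ is within $12\eta_k$ of $G_k$. Hence every $\delta_\theta$ is a weak limit point.

Finally, $\|p(\cdot|\theta,0)-1\|_1=2\theta^3$. So $\|\Pi_n-\Pi_f\|_1\le1/32$ for all $n$, and this value is approached along a subsequence on which the estimate tends to $\delta_{1/4}$. ∎

### A.5 Proof of Proposition 4.1

Let $H(x,\varphi,\psi)$ be the posterior probability vector minus $\varphi$, and let $h(\varphi)=\mathbb EH(X_1,\varphi,\xi)$. The update is

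$$f_n=\operatorname{Proj}_{\Delta_0}\{f_{n-1}+w_nH(X_n,f_{n-1},\xi_n)\}.$$

Here $\xi_n$ is the projection of $\{(n-1)\xi_{n-1}+\hat\xi^{(n)}\}/n$ onto a compact interval $\Xi_0\subset(0,\infty)$ with $\xi$ in its interior, and $\hat\xi^{(n)}$ is the sample variance of $X_n$. Projection onto a convex set is nonexpansive, so induction gives $\mathbb E(\xi_n-\xi)^2\le\operatorname{Var}(\hat\xi^{(1)})/n$.

Proposition 4.3 of [10] states that $\partial H/\partial\psi$ is bounded, uniformly in $x$, $\varphi\in\Delta_0$ and $\psi\in\Xi_0$. The remaining hypotheses of Theorem 4.1 there are immediate for $w_n=(n+N)^{-1}$ once $\varepsilon<\min_\theta f(\theta)$.

Let $v\in\Delta_0$ have mass $1-8\varepsilon$ at 3 and mass $\varepsilon$ at every other point. The mean of the replicates is sufficient for $\theta$ and is $N(\theta,1)$. So for $\theta\ne3$, dominated convergence gives, as $\varepsilon\to0$,

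$$h_\theta(v)/\varepsilon\to D_\theta-1,\qquad D_\theta=\sum_{\theta'}f(\theta')e^{(\theta-3)(\theta'-3)}.$$

The coordinates of $h$ sum to zero, and hence

$$\{h_\theta(v)-h_3(v)\}/\varepsilon\to(D_\theta-1)+\sum_{\theta'\ne3}(D_{\theta'}-1).$$

For $f=\delta_4$ the limit is at most $2(e-1)+\sum_{i=1}^7(e^{-i}-1)<-2$. It therefore remains negative, for every $\theta\ne3$, at some strictly positive $f$ with $f(4)>0.9$. Fix this $f$ and any sufficiently small $\varepsilon$.

By continuity, there is $a>0$ such that every $\varphi\in\Delta_0$ with $\|\varphi-v\|<a$ satisfies $\varphi(3)>0.9$ and $h_\theta(\varphi)<h_3(\varphi)$ for all $\theta\ne3$. For such $\varphi$,

$$\langle\varphi-v,h(\varphi)\rangle=\sum_{\theta\ne3}\{\varphi(\theta)-\varepsilon\}\{h_\theta(\varphi)-h_3(\varphi)\}\le0.$$

Start at $f_0=v$, and let $\tau$ be the first $n$ with $\|f_n-v\|\ge a$. Nonexpansiveness gives

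$$\|f_n-v\|^2\le\|f_{n-1}-v\|^2+2w_n\langle f_{n-1}-v,H(X_n,f_{n-1},\xi)\rangle+Cw_n|\xi_n-\xi|+2w_n^2,$$

with $C$ independent of $N$. Summing up to $\min(n,\tau)$, taking expectations and letting $n\to\infty$, we obtain

$$a^2\,\mathbb P(\tau<\infty)\le C'\sum_{n\ge1}\big(w_nn^{-1/2}+w_n^2\big).$$

The right side tends to zero as $N\to\infty$. ∎
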